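# Weighted Votes That Express Every Classifier: Consistency of Multiclass Convex Risk Minimization and Double Transitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex risk minimization over weighted votes is known to be consistent when the votes approximate the optimal convex risk. We ask whether it is enough that the votes can express every classifier. For two classes it is. For $K\ge3$ classes and base classes invariant under a group of label permutations, it is enough if and only if the group is doubly transitive. For each group we determine exactly how small the Bayes error can be while no base classifier beats random guessing. Under cyclic symmetry, the constrained comparison method can have error arbitrarily close to one on noise-free data, although its votes express every classifier. Finally, on $N$ points and for fixed $K$, expressing every classifier takes $(1+o(1))N$ base classifiers, whereas consistency with a convex loss takes $(K-1+o(1))N$.

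**Keywords:** multiclass classification, weighted voting, consistency, constrained comparison method, approximation error, permutation group

## 1. Introduction

This paper concerns the approximation assumption behind the consistency of weighted voting schemes.

Let $(X,Y)$ have distribution $D$ on $\mathcal X\times[K]$, where $\mathcal X\subseteq\mathbb R^d$ is a Borel set and $[K]=\{1,\dots,K\}$. Write $\mu$ for the law of $X$ and $q_c(x)=\mathbb P\{Y=c\mid X=x\}$. A classifier is a Borel map $g:\mathcal X\to[K]$. Its error is $\mathcal R(g)=\mathbb P\{g(X)\ne Y\}$, and the Bayes error is $\mathcal R^*=\inf_g\mathcal R(g)$. We call $D$ *noise-free* if $\mathcal R^*=0$.

Let $\Omega=\{\mathbf v\in\mathbb R^K:\sum_cv_c=0\}$, and code the label $c$ by $\mathbf T(c)=K\mathbf e_c-\mathbf 1$. Then $\langle\mathbf T(c),\mathbf v\rangle=Kv_c$ for $\mathbf v\in\Omega$. A *base class* is a set $\mathcal H$ of classifiers that contains the $K$ constant ones. Its weighted votes are

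$$\mathcal F_\lambda=\Big\{\sum_{j=1}^J\beta_j\mathbf T(h_j(\cdot)):J\ge1,\ h_j\in\mathcal H,\ \beta_j>0,\ \sum_j\beta_j=\lambda\Big\},\qquad\mathcal F=\bigcup_{\lambda>0}\mathcal F_\lambda .$$

Since $\sum_c\mathbf T(c)=0$, the sets $\mathcal F_\lambda$ increase with $\lambda$, and $\mathcal F$ is a convex cone containing every constant $\Omega$-valued function. A vote $\mathbf f$ predicts $C(\mathbf f)(x)=\arg\max_cf_c(x)$, with a fixed rule for ties.

A *convex loss* is a family of convex functions $\Psi_c:\Omega\to[0,\infty)$, $c\in[K]$. Its risk is $\mathcal E(\mathbf f)=\mathbb E\Psi_Y(\mathbf f(X))$, and $\mathcal E^*$ is the infimum of the risk over all Borel $\Omega$-valued functions. The constrained comparison method (Lee et al., 2004; Zhang, 2004) uses

$$\Psi_c(\mathbf v)=\sum_{k\ne c}\phi(-v_k).\tag{1}$$

Chen and Sun (2006), extending the binary theorem of Lugosi and Vayatis (2004), prove that empirical risk minimization (ERM) of (1) over $\mathcal F_{\lambda_n}$ is consistent. Besides conditions on $\phi$, $\lambda_n$ and a VC dimension, they assume

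$$\inf_{\mathbf f\in\mathcal F}\mathcal E(\mathbf f)=\mathcal E^*.\tag{2}$$

Their introduction describes this kind of hypothesis as approximability of the Bayes classifier by votes. Suppose, then, that the votes can reproduce the Bayes classifier of *every* distribution. Does consistency follow?

We call such a base class *expressive* (Definition 2.3). On a finite set, this means that every classifier is a weighted vote without ties. The answer is yes for $K=2$. For $K\ge3$ it depends on the group $G$ of label permutations under which $\mathcal H$ is assumed to be closed.

- Expressiveness guarantees consistency if and only if $G$ is doubly transitive. For every other group, some expressive class is inconsistent with every convex loss (Corollary 3.6).
- Among distributions on which no member of an expressive class beats random guessing, the supremum of the Bayes accuracy is exactly $1/t(G)$, for an explicit integer $t(G)$ (Theorem 3.5).
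- For the cyclic group, ERM with the loss (1) can misclassify nearly all inputs of a noise-free distribution (Theorem 3.7).
- Consistency needs asymptotically $K-1$ times as many base classifiers as expressiveness (Theorem 4.1).

Convex losses are known to fail over restricted score classes; see Long and Servedio (2010, 2013), Doğan et al. (2016), Zhang and Agarwal (2020) and Cheng and Duchi (2025). Those results concern models, typically linear, that contain a good classifier for the distribution at hand. Mukherjee and Schapire (2013) characterize when votes fit a given labelled sample, but their consistency theorem assumes richness with respect to the convex risk.

The closest work concerns the dimension of the score space. Ramaswamy and Agarwal (2016) show that a calibrated convex loss needs $K-1$ dimensions, and Nueve et al. (2024) study how smaller embeddings fail although they can output every label. Votes always have all $K-1$ dimensions at each single input, so the failures studied here come from linear constraints between different inputs. To our knowledge, neither the boundary between success and failure nor the exact size of the failure was known.

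Section 2 gives dual descriptions of expressiveness and consistency. Section 3 contains the main results. Section 4 counts base classifiers.

## 2. Characterizing Consistency by Duality

In this section we show that expressiveness and consistency each amount to the absence of certain linear inequalities on $\mathcal F$. Whenever (1) is used, we assume the following. It holds for the exponential, logit and squared hinge functions.

**Assumption 2.1** *The function $\phi$ is convex, differentiable and nonincreasing on $\mathbb R$, tends to $0$ at $+\infty$, and is strictly convex near $0$.*

In particular $\phi(0)>0$, $\phi'(0)<0$ and $\phi(-\infty)=\infty$.

Call a convex loss *regular* if each $\Psi_c$ is differentiable on $\Omega$, is strictly convex near $0$, and satisfies $\nabla\Psi_c(0)=-\alpha\mathbf T(c)$ with a common $\alpha>0$. The loss (1) is regular, with $\alpha=-\phi'(0)/K$. So are the softmax loss $\ln\sum_ke^{v_k}-v_c$ and the pairwise loss $\sum_{k\ne c}\phi(v_c-v_k)$.

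For a regular loss put

$$\Delta_c(\mathbf v,\mathbf v')=\Psi_c(\mathbf v)-\Psi_c(\mathbf v')-\langle\nabla\Psi_c(\mathbf v'),\mathbf v-\mathbf v'\rangle\ge0 .$$

This function is continuous, and it is nondecreasing as $\mathbf v$ moves along a ray from $\mathbf v'$. By strict convexity and compactness, there is a closed ball $B$ of positive radius about $0$ such that

$$\inf\{\Delta_c(\mathbf v,\mathbf v'):c\in[K],\ \mathbf v'\in B,\ \|\mathbf v-\mathbf v'\|\ge\kappa\}>0\qquad\text{for all }\kappa>0.\tag{3}$$

**Definition 2.2** *A sequence $\mathbf f_n\in\mathcal F$ is minimizing if $\mathcal E(\mathbf f_n)\to\inf_{\mathcal F}\mathcal E$. The class $\mathcal H$ is consistent with a loss if $\mathcal R(C(\mathbf f_n))\to\mathcal R^*$ for every distribution and every minimizing sequence. The best limiting error is*

$$\underline{\mathcal R}=\lim_{\eta\downarrow0}\ \inf\big\{\mathcal R(C(\mathbf f)):\mathbf f\in\mathcal F,\ \mathcal E(\mathbf f)\le\inf\nolimits_{\mathcal F}\mathcal E+\eta\big\}.$$

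We use two published facts about the loss (1). First, for every distribution,

$$\mathcal E(\mathbf f_n)\to\mathcal E^*\ \Longrightarrow\ \mathcal R(C(\mathbf f_n))\to\mathcal R^*\tag{4}$$

(Zhang, 2004; Tewari and Bartlett, 2007).

Second, suppose that for each $c$ the sets $\{h\ne c\}$, $h\in\mathcal H$, form a VC class. Let $\lambda_n\to\infty$ with $\lambda_n\phi'(-\lambda_n(K-1))\sqrt{\ln n/n}\to0$. If $\hat{\mathbf f}_n$ minimizes the empirical risk of $n$ samples over $\mathcal F_{\lambda_n}$ up to a tolerance tending to zero, then $\mathbb E\mathcal E(\hat{\mathbf f}_n)\to\inf_{\mathcal F}\mathcal E$ (Chen and Sun, 2006, Lemma 3.2 and the proof of Theorem 3.3).

By Markov's inequality, a consistent class then gives $\mathbb E\mathcal R(C(\hat{\mathbf f}_n))\to\mathcal R^*$, and in all cases $\liminf_n\mathbb E\mathcal R(C(\hat{\mathbf f}_n))\ge\underline{\mathcal R}$. Thus our positive results and our lower bounds on $\underline{\mathcal R}$ both apply to this ERM scheme.

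Write $\gamma_c(\mathbf v)=v_c-\max_{k\ne c}v_k$ for the margin of label $c$.

**Definition 2.3** *The class $\mathcal H$ is expressive if, for every probability measure $\mu$ and every classifier $g$,*

$$\inf_{\mathbf f\in\mathcal F}\int\big(1-\gamma_{g(x)}(\mathbf f(x))\big)_+\,d\mu=0.$$

*A distribution is blind for $\mathcal H$ if $\mathcal R(h)\ge1-1/K$ for all $h\in\mathcal H$. The class is complete if every blind distribution has $\mathcal R^*=1-1/K$.*

An expressive class has $\inf_{\mathcal F}\mathcal R(C(\mathbf f))=\mathcal R^*$ for all distributions. On a finite $\mathcal X$, scaling shows that expressiveness is equivalent to every classifier being $C(\mathbf f)$ for a vote $\mathbf f$ without ties. Remark 2.9 explains why the margin is needed on infinite spaces. Blindness is equivalent to

$$\mathbb Ef_Y(X)\le0\qquad\text{for all }\mathbf f\in\mathcal F.\tag{5}$$

An *obstruction* is a probability measure $\mu$ together with a nonzero $\mathbf w\in L^1(\mu;\Omega)$ such that $\int\langle\mathbf w,\mathbf f\rangle d\mu\le0$ for all $\mathbf f\in\mathcal F$. By moving the size of $\mathbf w$ into $\mu$, we can normalize an obstruction so that $\max_c|w_c|=1$ almost everywhere.

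**Lemma 2.4** *Let $\ell(x,\mathbf v)\ge0$ be measurable, convex in $\mathbf v\in\Omega$, and bounded uniformly in $x$ on bounded subsets of $\Omega$. Put $\mathcal L(\mathbf f)=\int\ell(x,\mathbf f(x))d\mu$. If*

$$U=\{\mathbf f\in L^\infty(\mu;\Omega):\mathcal L(\mathbf f)<\inf\nolimits_{\mathcal F}\mathcal L\}$$

*is nonempty, then there is an obstruction $(\mu,\mathbf w)$ with $\int\langle\mathbf w,\mathbf f\rangle d\mu>0$ for all $\mathbf f\in U$.*

**Proof.** The functional $\mathcal L$ is convex and locally bounded on $L^\infty$, hence continuous. So $U$ is open, convex and disjoint from the cone $\mathcal F$. The Hahn–Banach theorem gives a bounded linear functional $\Lambda$ with $\Lambda\le0$ on $\mathcal F$ and $\Lambda>0$ on $U$.

Fix $\mathbf f\in U$, $\mathbf v\in\Omega$ and $s>0$. If $\mu(A_n)\to0$, then $\mathbf f\pm s\mathbf vI_{A_n}\in U$ for large $n$, so $|\Lambda(\mathbf vI_{A_n})|\le\Lambda(\mathbf f)/s$. Since $s$ is arbitrary, $\Lambda(\mathbf vI_{A_n})\to0$. Hence $A\mapsto\Lambda(\mathbf vI_A)$ is countably additive and absolutely continuous. By the Radon–Nikodym theorem, some $\mathbf w\in L^1(\mu;\Omega)$ represents $\Lambda$ on simple functions, and therefore on $L^\infty$. ■

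**Lemma 2.5** *A base class is complete if and only if it has no obstruction. It is expressive if and only if it has no obstruction for which $\mathbf w(x)$ has at most one positive coordinate almost everywhere.*

**Proof.** A blind distribution with $\mathcal R^*<1-1/K$ gives the obstruction $\mathbf w=\mathbf q-\mathbf 1/K$, by (5). Conversely, a normalized obstruction gives such a distribution through $\mathbf q=(\mathbf 1+\mathbf w)/K$.

Suppose a normalized obstruction has a single positive coordinate $g(x)$ at almost every $x$. Then $w_g=1=\sum_{c\ne g}|w_c|$, so $\langle\mathbf w,\mathbf f\rangle\ge\gamma_g(\mathbf f)$. Every vote therefore has $\int\gamma_g(\mathbf f)d\mu\le0$, and the infimum in Definition 2.3 is at least $1$.

Conversely, suppose this infimum is positive for some $\mu$ and $g$. Apply Lemma 2.4 to its integrand, which vanishes at $\mathbf T(g)$, and let $\mathbf w$ be the resulting obstruction. Fix $c$ and let $A=\{g\ne c,\ w_c>0\}$. The integrand also vanishes at $\mathbf T(g)-sI_A\mathbf T(c)$ for all $s>0$. Hence

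$$sK\int_Aw_c\,d\mu<\int\langle\mathbf w,\mathbf T(g)\rangle d\mu\qquad\text{for all }s>0,$$

which forces $\mu(A)=0$. So only the coordinate $g(x)$ of $\mathbf w(x)$ can be positive. ■

The next lemma shows that a small change of a blind distribution can steer the method to a prescribed classifier.

**Lemma 2.6** *Let the loss be regular and let $D$ be blind. Let $\mathbf f^0\in\mathcal F$ have a unique largest coordinate at each point and satisfy $\mathbb E_Df^0_Y(X)=0$. For every $\varepsilon>0$ there is a distribution $D'$, with the same marginal $\mu$ and with $\sup_x\|\mathbf q'(x)-\mathbf q(x)\|_1\le\varepsilon$, under which every minimizing sequence satisfies $\mu\{C(\mathbf f_n)\ne C(\mathbf f^0)\}\to0$.*

**Proof.** Mixing $\mathbf q$ with a small amount of $\mathbf 1/K$ preserves the hypotheses. So we may assume $q_c\ge2\eta$ for some $\eta>0$.

For $\mathbf v\in\Omega$ consider the affine map $Q_{\mathbf v}(\mathbf p)=\sum_cp_c\nabla\Psi_c(\mathbf v)$ from the hyperplane $\sum_cp_c=1$ to $\Omega$. It depends continuously on $\mathbf v$, and $Q_0(\mathbf p)=-\alpha(K\mathbf p-\mathbf 1)$ is a bijection. For small $\delta>0$ we can therefore set

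$$\mathbf f^1=\delta\mathbf f^0,\qquad\mathbf q'(x)=Q_{\mathbf f^1(x)}^{-1}\big(Q_0(\mathbf q(x))\big).$$

As $\delta\to0$, $\mathbf q'\to\mathbf q$ uniformly. Fix $\delta$ so that $q'_c\ge\eta$, $\|\mathbf q'-\mathbf q\|_1\le\varepsilon$, and $\mathbf f^1$ takes its values in $B$. For $\mathbf f\in\mathcal F$, the risk $\mathcal E'$ under $D'$ satisfies

$$\mathcal E'(\mathbf f)-\mathcal E'(\mathbf f^1)=-\alpha K\,\mathbb E_D\big[f_Y(X)-f^1_Y(X)\big]+\int\sum_cq'_c\,\Delta_c(\mathbf f,\mathbf f^1)\,d\mu .$$

The first term is nonnegative by (5) and $\mathbb E_Df^1_Y(X)=0$. The function $\mathbf f^1$ takes finitely many values, each with a unique largest coordinate. So $\|\mathbf f(x)-\mathbf f^1(x)\|$ is bounded away from zero wherever the two predictions differ. By (3), the second term is at least a positive constant times $\mu\{C(\mathbf f)\ne C(\mathbf f^0)\}$. ■

We can now show that (2) is necessary for consistency over all distributions. The step from (a) to (b) below is a version for cones of known denseness criteria (Breiman, 2004; Lugosi and Vayatis, 2004; Steinwart et al., 2006).

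**Theorem 2.7** *For the loss (1) and any base class $\mathcal H$, the following are equivalent.*

*(a) $\mathcal H$ is complete.*

*(b) Condition (2) holds for every distribution.*

*(c) Condition (2) holds for every noise-free distribution.*

*(d) $\mathcal H$ is consistent.*

*If they fail, some distribution has $\underline{\mathcal R}>\mathcal R^*$. For $K=2$ they are equivalent to expressiveness.*

**Proof.** By truncation and dominated convergence, $\mathcal E^*$ is the infimum of $\mathcal E$ over bounded functions. If (2) fails, Lemma 2.4 with $\mathcal L=\mathcal E$ gives an obstruction. Thus (a) implies (b). Clearly (b) implies (c), and it implies (d) by (4).

Suppose (a) fails, and take a normalized obstruction. Let $X\sim\mu$ and $Y=g(X)$, where $g(x)$ is the first index maximizing $w_c(x)$. Then $\mathcal E^*=0$. Put $\rho_c=w_g-w_c\in[0,2]$ and $s=\int\sum_c\rho_c\,d\mu>0$. Since $\rho_g=0$ and $\langle\mathbf w,\mathbf f\rangle=-\sum_c\rho_cf_c$, Jensen's inequality gives, for $\mathbf f\in\mathcal F$,

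$$\mathcal E(\mathbf f)\ge\frac12\int\sum_c\rho_c\,\phi(-f_c)\,d\mu\ge\frac s2\,\phi\Big(\frac1s\int\langle\mathbf w,\mathbf f\rangle d\mu\Big)\ge\frac s2\,\phi(0)>0 .$$

So (c) fails.

There is also a blind $D$ with $\mathcal R^*<1-1/K$. Under $D$ the label is uniform, because $\mathcal H$ contains the constants. Lemma 2.6 with $\mathbf f^0=\mathbf T(1)$ and small $\varepsilon$ gives a distribution with $\underline{\mathcal R}\ge1-1/K-\varepsilon>\mathcal R^*$. So (d) fails.

For $K=2$, every vector of $\Omega$ has at most one positive coordinate, and Lemma 2.5 gives the last claim. ■

The proof that (a) implies (d) applies to every convex loss satisfying (4).

**Example 2.8** *Let $\mathcal X$ have at least two points and let $\Gamma$ be a graph on $[K]$. Let $\mathcal H_\Gamma$ consist of the constants and of the classifiers equal to $a$ on a half-space and to $b$ off it, for all ordered pairs $(a,b)$ of adjacent labels. Then $\mathcal H_\Gamma$ is complete if and only if $\Gamma$ is connected. It is expressive whenever $\Gamma$ has at most one isolated vertex.*

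**Proof.** The inequalities defining an obstruction say that $\int\mathbf w\,d\mu=0$ and that $\int_H(w_a-w_b)d\mu=0$ for all half-spaces $H$ and edges $ab$. A finite signed measure that vanishes on all half-spaces is zero. So the obstructions are exactly the nonzero $\mathbf w$ of mean zero whose coordinates agree along each edge. These exist precisely when $\Gamma$ is disconnected.

If such a $\mathbf w(x)$ has just one positive coordinate, that coordinate is an isolated vertex. With at most one isolated vertex, this cannot hold at almost every point where $\mathbf w\ne0$, since the mean is zero. Lemma 2.5 gives both claims. ■

**Remark 2.9** On an infinite space, approximation in classification error alone is too weak even for $K=2$. On $[-1,1]$, take the constants and the classifiers that separate $A\cup A'$ from its complement, where $A\subseteq[-1,0)$ and $A'\subseteq[0,1]$ are intervals of equal length. Cutting $A$ into $k$ equal pieces shows that $I_A+kI_{A''}$ is the first coordinate of a vote, for any interval $A''\subseteq[0,1]$ of length $|A|/k$. The same holds with the two sides exchanged. So, for every $\mu$, votes match any step function outside a set of arbitrarily small measure, and they approximate every classifier. Yet the uniform distribution labelled by the sign of $x$ is blind.

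## 3. Consistency of Voting Schemes with Label Symmetry

In this section $K\ge3$ and $G$ is a group of permutations of $[K]$, acting on $\mathbb R^K$ by $\sigma\mathbf e_c=\mathbf e_{\sigma(c)}$. A base class is *$G$-invariant* if $\sigma\circ h\in\mathcal H$ for all $\sigma\in G$ and $h\in\mathcal H$. The group is *doubly transitive* if it has a single orbit on ordered pairs of distinct labels.

If $G$ is transitive, then $\sum_{\sigma\in G}\sigma\mathbf v=0$ for $\mathbf v\in\Omega$. In that case every $G$-invariant convex cone of $\Omega$-valued functions is a linear space.

**Definition 3.1** *Two distinct labels are twins if their transposition maps every orbit of $G$ on $[K]^2$ to itself. Each label is also its own twin. If $G$ is transitive, $t(G)$ is the number of twins of a label. If $G$ is intransitive, $t(G)=1$.*

The permutations preserving all orbits on $[K]^2$ form a group containing $G$, the 2-closure of Wielandt (1969). It follows that being twins is a $G$-invariant equivalence relation, so $t(G)$ is well defined. Since transpositions generate all permutations, $t(G)=K$ if and only if $G$ is doubly transitive.

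We first show that a rational cone of obstructions can be realized by actual classifiers.

**Lemma 3.2** *Let $Z$ be a finite set. Let $\mathcal W\subseteq\Omega^Z$ be a convex cone generated by finitely many integer-valued functions, each satisfying $\sum_z\mathbf w(z)=0$. For some $m$ there is a base class on $\mathcal X=Z\times[m]$ with*

$$\mathcal F=\Big\{\mathbf f\in\Omega^{\mathcal X}:\sum_{z,j}\langle\mathbf w(z),\mathbf f(z,j)\rangle\le0\ \text{ for all }\mathbf w\in\mathcal W\Big\}.\tag{6}$$

*It is $G$-invariant if $\mathcal W$ is. It is expressive if every nonzero $\mathbf w\in\mathcal W$ has a value with at least two positive coordinates.*

**Proof.** By the Minkowski–Weyl theorem, the polar of $\mathcal W$ in $\Omega^Z$ is generated by finitely many integer-valued functions $\boldsymbol\xi$. Choose an integer $m'\ge1$ that bounds all $|\xi_c(z)|$, and put $m=Km'$. Let $P$ be the right side of (6), and let $\mathcal H=\{h:\mathbf T(h)\in P\}$. This class contains the constants, inherits the invariance of $\mathcal W$, and has $\mathcal F\subseteq P$. We refer to the sets $\{z\}\times[m]$ as blocks.

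Call $h$ balanced if it uses every label $m'$ times in every block. Balanced classifiers belong to $\mathcal H$. The codes of the $K$ cyclic relabellings of $h$ sum to zero, so $\mathcal F$ contains the linear span of the codes of balanced classifiers.

Given two points of a block and labels $a\ne b$, take a balanced classifier with these labels at these points, and exchange them. The two codes differ by $K(\mathbf e_a-\mathbf e_b)$ at one point, by its negative at the other, and by zero elsewhere. Hence $\mathcal F$ contains every function whose sum on each block is zero.

For a generator $\boldsymbol\xi$, consider the classifiers that use the label $c$ exactly $m'+\xi_c(z)$ times in block $z$. Their codes have block sums $K\boldsymbol\xi(z)$, so they belong to $\mathcal H$. The average of these codes is the function $(z,j)\mapsto K\boldsymbol\xi(z)/m$. Thus $\mathcal F$ contains all members of $P$ that are constant on blocks. Splitting a member of $P$ into its block means and a remainder proves (6).

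Finally, let $(\mu,\mathbf w')$ be an obstruction. By the bipolar theorem, the function $x\mapsto\mu(\{x\})\mathbf w'(x)$ has the form $(z,j)\mapsto\mathbf w(z)$ with $0\ne\mathbf w\in\mathcal W$. The last claim follows from Lemma 2.5. ■

**Lemma 3.3** *Let $G$ be transitive with $t(G)=1$. There are integer $K\times K$ matrices $L_1,\dots,L_r$, with $L_1$ the identity, that have the following properties. They commute with $G$. They and their transposes map $\Omega$ into $\Omega$. For every nonzero $\mathbf u\in\Omega$, some $L_i\mathbf u$ has at least two positive coordinates.*

**Proof.** Let $A$ range over the $0$–$1$ indicator matrices of the orbits of $G$ on ordered pairs of distinct labels. These matrices commute with $G$, have constant row sums and constant column sums, and form a family closed under transposition. Take the matrices $\pm\mathrm{Id}$ and $\pm(A+2\,\mathrm{Id})$.

If a vector has at least three nonzero coordinates, then it or its negative has two positive coordinates. So it remains to treat $\mathbf u=\mathbf e_a-\mathbf e_b$. The vector $(A+2\,\mathrm{Id})\mathbf u$ has the nonzero coordinates $2-A_{ab}$ at $a$ and $A_{ba}-2$ at $b$. At any other label $c$ its coordinate is $A_{ca}-A_{cb}$.

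Suppose that for every $A$ this vector has only two nonzero coordinates. Then $A_{ca}=A_{cb}$ for $c\ne a,b$, and $A_{ab}=A_{ba}$ because the coordinates sum to zero. Transposing gives $A_{ac}=A_{bc}$. So $a$ and $b$ are twins, which contradicts $t(G)=1$. ■

The next lemma adapts the dimension argument of Ramaswamy and Agarwal (2016) to a cone of votes.

**Lemma 3.4** *If $|\mathcal X|=N$ and $\mathcal H$ is consistent with some convex loss, then the linear span $V$ of $\mathcal F$ has dimension $N(K-1)$.*

**Proof.** Give every pair $(x,c)$ the mass $p=1/(NK)$. Let $b=\inf_{\mathcal F}\mathcal E$ and let $\mathbf f_n$ be a minimizing sequence. The functions $\mathbf f\mapsto\Psi_c(\mathbf f(x))$ are finite and convex on $V$. Fenchel duality (Rockafellar, 1970, Theorem 16.4) therefore gives affine functions $A_{x,c}$ on $V$ with

$$A_{x,c}(\mathbf f)\le\Psi_c(\mathbf f(x))\ \text{ on }V,\qquad p\sum_{x,c}A_{x,c}\ge b\ \text{ on }\mathcal F .$$

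It follows that $p\sum_{x,c}A_{x,c}(\mathbf f_n)\to b$ and that each difference $\Psi_c(\mathbf f_n(x))-A_{x,c}(\mathbf f_n)$ tends to zero.

Suppose $\dim V<N(K-1)=\dim\Omega^{\mathcal X}$. Then some nonzero $\mathbf w\in\Omega^{\mathcal X}$ makes $\sum_{x,c}w_c(x)A_{x,c}$ equal to a constant $b'$ on $V$. We may scale it so that $|w_c(x)|\le p$. Consider the two distributions with masses $p\pm w_c(x)$. Their risks are at least $b\pm b'$ on $\mathcal F$ and tend to $b\pm b'$ along $\mathbf f_n$. So $\mathbf f_n$ is minimizing for both. At a point where $\mathbf w(x)\ne0$, they have disjoint sets of Bayes labels. This contradicts consistency. ■

We come to the main theorem.

**Theorem 3.5** *Let $K\ge3$ and $t=t(G)$.*

1. *If $\mathcal H$ is $G$-invariant and expressive, then every blind distribution has $\mathcal R^*\ge1-1/t$.*
2. *If $t<K$, then for every $\varepsilon>0$ there is a $G$-invariant expressive class on a finite set that has a blind distribution with $\mathcal R^*\le1-1/t+\varepsilon$. For this class and every regular loss, some distribution satisfies*

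$$\mathcal R^*\le1-\frac1t+\varepsilon\qquad\text{and}\qquad\underline{\mathcal R}\ge1-\varepsilon .$$

**Proof.** *Part 1.* We may assume $t\ge2$, so $G$ is transitive. Fix a blind distribution. The set of $\mathbf w\in L^1(\mu;\Omega)$ with $\int\langle\mathbf w,\mathbf f\rangle d\mu\le0$ on $\mathcal F$ is a $G$-invariant convex cone, hence a linear space. It is therefore invariant under the real matrix algebra $\mathcal A$ spanned by $G$. It contains $\mathbf w=\mathbf q-\mathbf 1/K$.

The algebra $\mathcal A$ is semisimple by Maschke's theorem. By the double centralizer theorem, it contains every matrix that commutes with the centralizer of $G$. This centralizer is spanned by the indicator matrices of the orbits on $[K]^2$. Hence the transposition $\pi$ of two twins $a,b$ lies in $\mathcal A$, and our linear space contains

$$\mathbf w-\pi\mathbf w=(q_a-q_b)(\mathbf e_a-\mathbf e_b).$$

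This function has at most one positive coordinate at each point. By Lemma 2.5 it vanishes almost everywhere. So $\mathbf q$ is constant on twin classes, and $\max_cq_c\le1/t$.

*Part 2.* By Lemma 2.6 it suffices to find the class, a blind distribution, and a vote $\mathbf f^0$ without ties such that

$$\mathcal R^*\le1-1/t+\varepsilon/2,\qquad\mathbb Ef^0_Y(X)=0,\qquad\mathcal R(C(\mathbf f^0))\ge1-\varepsilon/2.\tag{7}$$

When $G$ is transitive, $\mathcal F$ is a linear space, so every vote satisfies the middle condition. Expressiveness then lets us choose $C(\mathbf f^0)$ freely.

*Case 1: $1<t<K$.* Let $\Gamma$ join distinct twins, and take $\mathcal H_\Gamma$ on a set with one point for each twin class. This class is $G$-invariant, and it is expressive by Example 2.8. Let $X$ be uniform and let $Y$ be uniform on the twin class of $X$. Then $\mathcal R^*=1-1/t$. Each base classifier takes its values in one twin class, so its accuracy is $(t/K)(1/t)=1/K$. Choose $C(\mathbf f^0)(x)$ outside the twin class of $x$, for every $x$. Then (7) holds.

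In the two remaining cases we apply Lemma 3.2 to a cone $\mathcal W$ depending on a large integer $M$. We select $\mathbf w^*\in\mathcal W$ and set

$$\mathbb P\{X=(z,j),\,Y=c\}\ \propto\ w_c^*(z)-\min_kw_k^*(z).\tag{8}$$

Then $\mathbb Ef_Y(X)$ is a positive multiple of $\sum_{z,j}\langle\mathbf w^*(z),\mathbf f(z,j)\rangle$, so the distribution is blind. On certain *main* blocks, $\mathbf w^*(z)$ will be $M$ times a code $\mathbf T(c)$. On the other blocks it will not depend on $M$. The label is thus deterministic on the main blocks, and their total probability tends to one as $M\to\infty$. To obtain (7), we need only make $C(\mathbf f^0)$ wrong on the main blocks while keeping $\mathbb Ef^0_Y(X)=0$.

*Case 2: $G$ is transitive and $t=1$.* Take $L_1,\dots,L_r$ from Lemma 3.3, and put $L_0=M\,\mathrm{Id}$ and $Z=G\times\{0,\dots,r\}$. Let

$$\mathcal W=\Big\{\mathbf w:\ \mathbf w(\sigma,i)=L_i\mathbf u_\sigma\ \text{ for some }\mathbf u_\sigma\in\Omega\text{ with }\sum_{\sigma\in G}\mathbf u_\sigma=0\Big\}.\tag{9}$$

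This is a $G$-invariant rational linear space whose members sum to zero over $Z$. By Lemma 3.3, each nonzero member has a value with two positive coordinates. Lemma 3.2 gives a $G$-invariant expressive class. Define $\mathbf w^*$ by $\mathbf u_\sigma=\mathbf T(\sigma(1))$. The main blocks are those with $i=0$, and we choose $C(\mathbf f^0)$ to be wrong on them.

*Case 3: $G$ is intransitive.* Choose a $G$-invariant proper subset $O\subset[K]$ with $|O|\ge2$; an orbit or its complement will do. Let $\boldsymbol\zeta=\sum_{c\in O}\mathbf T(c)$. This vector is fixed by $G$, positive on $O$ and negative elsewhere. On $Z=[K]\cup\{+,-\}$ set

$$\mathbf w^*(c)=M\mathbf T(c),\qquad\mathbf w^*(\pm)=\pm\boldsymbol\zeta,$$

and let $\mathcal W$ be the cone generated by $\sigma\mathbf w^*$, $\sigma\in G$. At $+$, every nonzero member of $\mathcal W$ is a positive multiple of $\boldsymbol\zeta$. So Lemma 3.2 again gives a $G$-invariant expressive class. The main blocks are those indexed by $[K]$.

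Let $\mathbf f$ equal $-\boldsymbol\zeta$ on the blocks $c\in O$, $\boldsymbol\zeta$ on the blocks $c\in[K]\setminus O$, zero on block $-$, and $s\boldsymbol\zeta$ on block $+$. Choose $s$ so that $\mathbf f$ is orthogonal to $\mathbf w^*$. The values of $\mathbf f$ are fixed by $G$, so $\mathbf f$ is orthogonal to all of $\mathcal W$. Hence $\mathbf f\in\mathcal F$ and $\mathbb Ef_Y(X)=0$. On each main block the true label has a negative score. Adding a small generic constant vector of $\Omega$ removes all ties and preserves these properties, which gives $\mathbf f^0$. ■

**Corollary 3.6** *For $K\ge3$ the following are equivalent.*

*(a) $G$ is doubly transitive.*

*(b) Every $G$-invariant expressive class is consistent with the loss (1).*

*(c) Every $G$-invariant expressive class on a finite set is consistent with some convex loss.*

**Proof.** If (a) holds, then $t(G)=K$, and Theorem 3.5 shows that every such class is complete. Theorem 2.7 gives (b), which implies (c).

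Suppose (a) fails. If $G$ is transitive, the votes of the class in Theorem 3.5 form a linear space with an obstruction, provided $\varepsilon$ is small. They therefore lie in a hyperplane. If $G$ is intransitive, take $O$ and $\boldsymbol\zeta$ as in Case 3, and let $\Gamma$ consist of cliques on $O$ and on its complement. On two points, $\mathcal H_\Gamma$ is $G$-invariant and expressive, and its votes are orthogonal to $(\boldsymbol\zeta,-\boldsymbol\zeta)$. In both cases Lemma 3.4 contradicts (c). ■

On a finite set, an expressive class and the softmax loss succeed on every noise-free distribution, because the risk can be driven to zero. The constrained comparison method can fail even there.

**Theorem 3.7** *Let $G$ be transitive with $t(G)=1$, and use the loss (1). For every $\varepsilon\in(0,1)$ there are a $G$-invariant expressive class on a finite set and a distribution with*

$$\mathcal R^*=0\qquad\text{and}\qquad\underline{\mathcal R}\ge1-\varepsilon .$$

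**Proof.** Use the class defined by (9), on the points $(\sigma,i,j)$. Let $y_i$ index a largest coordinate of $L_i\mathbf T(1)$, so that $y_0=1$. Give $(\sigma,i,j)$ the label $\sigma(y_i)$. Spread mass $1-\varepsilon$ uniformly over the points with $i=0$, and mass $\varepsilon$ uniformly over the rest.

*Averaging.* For $\mathbf f\in\mathcal F$, let $\mathbf v_i$ be the mean of $\sigma^{-1}\mathbf f(\sigma,i,j)$ over $\sigma$ and $j$. For any $\mathbf u\in\Omega$, the choice $\mathbf u_\sigma=\sigma\mathbf u$ is allowed in (9). Orthogonality of $\mathbf f$ to these members of $\mathcal W$ gives

$$M\mathbf v_0+\sum_{i=1}^rL_i^{\top}\mathbf v_i=0.\tag{10}$$

Conversely, if $\mathbf v_0,\dots,\mathbf v_r\in\Omega$ satisfy (10), then $(\sigma,i,j)\mapsto\sigma\mathbf v_i$ is orthogonal to $\mathcal W$ and is therefore a vote. Since $\Psi_{\sigma(c)}(\sigma\mathbf v)=\Psi_c(\mathbf v)$, its risk is

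$$J=(1-\varepsilon)\Psi_1(\mathbf v_0)+\frac\varepsilon r\sum_{i=1}^r\Psi_{y_i}(\mathbf v_i).$$

In particular $J\ge\inf_{\mathcal F}\mathcal E$. Apply Jensen's inequality for $i\ge1$, and keep the exact remainder for $i=0$. This yields

$$\mathcal E(\mathbf f)-\inf_{\mathcal F}\mathcal E\ \ge\ \mathcal E(\mathbf f)-J\ \ge\ \frac{1-\varepsilon}{m|G|}\sum_{\sigma,j}\Delta_1\big(\sigma^{-1}\mathbf f(\sigma,0,j),\mathbf v_0\big).\tag{11}$$

*The mean score of the true label is negative.* Take $\mathbf v_i=\sqrt M\,\mathbf T(y_i)$ for $i\ge1$ and solve (10) for $\mathbf v_0$. Then $\mathbf v_0=O(M^{-1/2})$ and $\Psi_{y_i}(\mathbf v_i)=(K-1)\phi(\sqrt M)$. Hence, as $M\to\infty$,

$$\inf_{\mathcal F}\mathcal E\le(1-\varepsilon)\Psi_1(0)+o(1).$$

Now let $\mathbf f$ be any vote with $\mathcal E(\mathbf f)\le\inf_{\mathcal F}\mathcal E+1/M$. The following estimates are uniform over such votes. The means of $\mathbf f$ satisfy

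$$J\le(1-\varepsilon)\Psi_1(0)+o(1).\tag{12}$$

Taking the inner product of (10) with $\mathbf T(1)$ gives

$$MKv_{0,1}=\sum_{i=1}^r\sum_{c\ne y_i}\rho_{ic}\,v_{i,c},\qquad\rho_{ic}=(L_i\mathbf T(1))_{y_i}-(L_i\mathbf T(1))_c\ge0.\tag{13}$$

The numbers $\rho_{ic}$ do not depend on $M$, and they are not all zero because $L_1$ is the identity.

By (12) and $\phi(-\infty)=\infty$, the $v_{i,c}$ on the right of (13) are bounded above. So $v_{0,1}$ is at most a constant times $1/M$. Moreover,

$$\Psi_1(\mathbf v_0)=\Psi_1(0)+\phi'(0)v_{0,1}+\Delta_1(\mathbf v_0,0),\qquad\phi'(0)<0 .$$

Substituting into (12) shows that $\Delta_1(\mathbf v_0,0)=o(1)$ and $\Psi_{y_i}(\mathbf v_i)=o(1)$ for $i\ge1$. By (3), $\mathbf v_0=o(1)$.

Choose $\tau>0$ with $\phi(\tau)>0$. Fix $M$ so large that, for all the votes under consideration, $\mathbf v_0\in B$ and $\Psi_{y_i}(\mathbf v_i)<\phi(\tau)$ for $i\ge1$. Then $v_{i,c}<-\tau$ whenever $i\ge1$ and $c\ne y_i$. By (13), $v_{0,1}\le-\kappa$ for some $\kappa>0$ independent of $\mathbf f$.

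*Every point with $i=0$ is misclassified.* Suppose $C(\mathbf f)$ is correct at $(\sigma,0,j)$. The largest coordinate of a vector of $\Omega$ is nonnegative, so the first coordinate of $\sigma^{-1}\mathbf f(\sigma,0,j)$ is nonnegative. This vector is then at distance at least $\kappa$ from $\mathbf v_0$. By (3) and (11), $\mathcal E(\mathbf f)-\inf_{\mathcal F}\mathcal E$ is at least a positive constant independent of $\mathbf f$. Thus every vote whose risk is close enough to the infimum errs at all points with $i=0$. These points have mass $1-\varepsilon$. ■

**Example 3.8** *The symmetric group, the alternating group for $K\ge4$, and the group of maps $c\mapsto ac+b$, $a\ne0$, of a field with $K$ elements are doubly transitive. For base classes invariant under any of them, expressiveness can replace (2) in the theorem of Chen and Sun (2006).*

*The group of cyclic shifts has $t=1$ for every $K\ge3$. Indeed, if $a,b$ are distinct twins, then some element of $G$ fixes a third label and sends $a$ to $b$, which no shift does. So Theorem 3.7 applies for every $K\ge3$.*

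## 4. Counting Base Classifiers

We now drop the symmetry requirement and compare the two properties by size. Let $|\mathcal X|=N$. Denote by $J_{\rm expr}(N,K)$ the least size of an expressive base class, and by $J_{\rm cons}(N,K)$ the least size of a base class that is consistent with some convex loss.

For arbitrary real scores, a linear space of dimension $N+1$ can realize all $K^N$ labellings. This is a reformulation of a theorem of Fukuda and Weibel (2007) on Minkowski sums; see also Sanyal (2009). A voter is more restricted, since it supports a single label at each point. Nevertheless, about one voter per point suffices. Our use of a finite geometry is in the spirit of known constructions of low-rank matrices with few distinct entries (Bukh, 2017).

**Theorem 4.1** *For $K\ge3$ and $N\ge1$,*

$$N+1\le J_{\rm expr}(N,K)\le N+K^2\sqrt N+K^4,$$

$$N(K-1)+1\le J_{\rm cons}(N,K)\le N(K-1)+K .$$

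*In particular, $J_{\rm cons}(N,K)/J_{\rm expr}(N,K)\to K-1$ as $N\to\infty$.*

**Proof.** The codes of the constants are linearly dependent, so $|\mathcal H|\ge\dim\operatorname{span}\mathcal F+1$. Lemma 3.4 gives the lower bound on $J_{\rm cons}$. For an expressive class, $f_1-f_2$ takes all $2^N$ strict sign patterns, which is impossible within a proper subspace of $\mathbb R^N$. This gives the lower bound on $J_{\rm expr}$.

For the upper bounds, put $\tilde h(x)=\mathbf e_{h(x)}-\mathbf e_K$. This function belongs to $\mathcal F$ whenever $h\in\mathcal H$. We also use the following observation: if finitely many votes have a constant sum, then the negative of each is a vote.

First take the constants and, for $x\in\mathcal X$ and $c<K$, the classifier equal to $c$ at $x$ and to $K$ elsewhere. By the observation, $\mathcal F$ contains $\pm I_{\{x\}}(\mathbf e_c-\mathbf e_K)$. So $\mathcal F=\Omega^{\mathcal X}$, and the class is consistent with (1). It has at most $N(K-1)+K$ members.

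It remains to construct a small expressive class. Let $S=1+2+\dots+(K-2)$. By Bertrand's postulate there is a prime $p$ with

$$\max(\sqrt N,S)\le p\le2\max(\sqrt N,S).$$

Identify $\mathcal X$ with a subset of the plane $\mathbb F_p^2$. Choose $S$ of its $p+1$ directions and colour them, using the colour $c$ for exactly $c$ directions, $1\le c\le K-2$. A line in a chosen direction receives the colour of that direction. The base class consists of the constants and two further families.

- For each line $\ell$ of colour $c$, the classifier $g_\ell$ equals $c$ on $\ell$ and $K$ elsewhere.
- For each $x\in\mathcal X$, the classifier $h_x$ equals $K-1$ at $x$. At $x'\ne x$ it equals the colour of the line through $x$ and $x'$, or $K$ if that line has no colour.

There are at most $N+Sp+K\le N+K^2\sqrt N+K^4$ classifiers.

The functions $\tilde g_\ell$ of one direction have a constant sum, so each $-\tilde g_\ell$ is a vote. Two distinct points lie on exactly one line. Summing over the coloured lines through $x$, we therefore get

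$$\tilde h_x-\sum_{\ell\ni x}\tilde g_\ell=I_{\{x\}}\mathbf u,\qquad\mathbf u=\big(-1,-2,\dots,-(K-2),\,1,\,S-1\big).$$

The votes $I_{\{x\}}\mathbf u$ also have a constant sum. Hence $x\mapsto s(x)\mathbf u$ is a vote for every real function $s$ on $\mathcal X$. The coordinates of $\mathbf u$ are distinct, because $S-1=0$ for $K=3$ and $S-1\ge2$ for $K\ge4$.

Given a classifier $g$, take $s(x)=2u_{g(x)}$ and add a constant vector of $\Omega$ to obtain the vote

$$f_c(x)=2u_{g(x)}u_c-u_c^2+\frac1K\sum_ku_k^2 .$$

Then $f_{g(x)}(x)-f_c(x)=(u_c-u_{g(x)})^2>0$ for all $c\ne g(x)$. So $C(\mathbf f)=g$ without ties, and the class is expressive. ■
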